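# The Information in the Sample Moments of a Heavy-Tailed Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods replace $m$ samples by their first $N$ sample power moments. If the density has power-law tails, all but finitely many of these moments have no expectation, and they are usually considered uninformative. We determine their asymptotic information exactly. It equals the information in the empirical characteristic function on a band $[-\tau,\tau]$, where $\tau$ is an explicit multiple of $(N^{1+\alpha}/m)^{1/\alpha}$ and $\alpha$ is the tail index. Smooth statistics inside the band are recovered with an error smaller than any power of $m$. Functionals not confined to the band cannot be estimated at any polynomial rate. In particular, the efficiency of $N$ sample moments for the Cauchy location and scale is asymptotically $1-e^{-N^2/m}$. We also prove that matching the moments by a density determines a band which is narrower by exactly the factor $2^{1/\alpha}$.

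## I. Introduction

Power moments are among the oldest summaries used for fitting a probability density. They remain attractive in statistics and signal processing, since a record of $m$ samples is replaced by $N$ running averages. Every estimator built on these averages is limited by the information which survives the replacement.

Wu and Lindquist [1] proposed to match the sample moments exactly, up to an arbitrary even order, by the density closest to a prior in Hellinger distance. Their analysis, like that of log-polynomial estimators on an interval [2], treats the sample moments as estimates of population moments. The matching problem itself, however, makes sense for any data. It therefore raises the question of what the sample moments reveal when there are no population moments to estimate.

The usual answer goes back to Fisher [3], who used the Cauchy law to show that the method of moments can have zero efficiency. When all moments are finite, one projects the score onto polynomials, which may [4] or may not [5] exhaust the Fisher information. For heavy tails one abandons power moments and returns to the raw data, using the empirical characteristic function [6], [7] or damped moments [8]. We know of no published calculation of the information in a growing number of ordinary sample moments for a law with power tails.

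This paper gives that calculation for every tail index $\alpha>0$. The sample moments act as an ideal low-pass filter with an explicit cutoff. If $N\ll m^{1/(1+\alpha)}$, they carry to first order only the information of the moments with finite variance. If $N\gg m^{1/(1+\alpha)}$, they are fully efficient in every regular model. Between these regimes the score is projected onto a space of band-limited functions. In Fisher's example the resulting efficiency is $1-e^{-N^2/m}$.

Several of our tools are known. The constrained equilibrium measure is due to Rakhmanov [9]. It explains which outlying eigenvalues the Lanczos method finds [10], and its representation by arcsine laws appears in [11]. Splitting off a smooth component and integrating by parts is a standard route to total variation bounds [12]. Projections onto band-limited functions are classical in prediction theory [13].

Section II states the main theorem, and Section III constructs interpolation nodes among the samples. Section IV recovers the band from the moments. Section V bounds the information outside the band. Section VI derives the statistical properties, and Section VII gives applications.

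## II. Problem formulation

Let $X_1,\dots,X_m$ be i.i.d. with a density $p>0$ on $\mathbb R$. We assume throughout that $\log p$ is Lipschitz and that
$$
p(\pm x)\sim c_\pm x^{-1-\alpha}\quad(x\to+\infty),\qquad \alpha,c_+,c_->0 .
$$
This covers the Cauchy, Student and non-Gaussian symmetric stable laws. We observe only
$$
\mu=(\mu_1,\dots,\mu_N),\qquad \mu_k=\frac1m\sum_{i=1}^mX_i^k ,
$$
where $N\to\infty$ with $m$.

Let $Z$ have the arcsine law on $[-a,b]$, with $a,b>0$ determined by
$$
\alpha\,\mathbb E Z_+^\alpha=c_+,\qquad \alpha\,\mathbb E Z_-^\alpha=c_- . \tag{1}
$$
The solution exists and is unique, since $\mathbb EZ_+^\alpha/\mathbb EZ_-^\alpha$ increases continuously from $0$ to $\infty$ with $b/a$.

**Definition II.1 (Bandwidth).** We assume that the limit
$$
\tau=\lim_{m\to\infty}\frac{\alpha}{(1+\alpha)\sqrt{ab}}\left(\frac{N^{1+\alpha}}{m}\right)^{1/\alpha}\in[0,\infty] \tag{2}
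$$
exists, and call it the bandwidth of $\mu$. We also put $\tau_*=2^{-1/\alpha}\tau$.

The spectrum of a tempered distribution is the support of its Fourier transform. We use three spaces of real functions.

- $\mathcal B_T$ consists of the Schwartz functions with compact spectrum in $(-T,T)$.
- $\mathcal O_T$ consists of the Schwartz functions with compact spectrum disjoint from $[-T,T]$.
- $\mathcal H_T$ consists of the functions in $L^2(p)$ with spectrum in $[-T,T]$.

Thus $\mathcal H_\infty=L^2(p)$, and $\mathcal H_0$ is the space of polynomials of degree less than $\alpha/2$. Let $\Pi_T$ be the orthogonal projection of $L^2(p)$ onto $\mathcal H_T$. We write $\|\cdot\|_p$ for the norm of $L^2(p)$, and
$$
\mathbb G_mh=m^{-1/2}\sum_i\Big(h(X_i)-\int hp\Big).
$$
A model $\{p_\theta\}$ with $p_0=p$ is called regular if it is differentiable in quadratic mean at $\theta=0$.

**Theorem II.2.** *For every $h\in L^2(p)$,*
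$$
\mathbb E[\mathbb G_mh\mid\mu]-\mathbb G_m\Pi_\tau h\to0\quad\text{in }L^2. \tag{3}
$$
*In a regular model with score $h$, the Fisher information $I_m$ of $\mu$ satisfies*
$$
I_m/m\to\|\Pi_\tau h\|_p^2 . \tag{4}
$$
*Moreover, the log-likelihood ratio of $\mu$ for $\theta=t/\sqrt m$ against $\theta=0$ is*
$$
t\,\mathbb G_m\Pi_\tau h-\tfrac12t^2\|\Pi_\tau h\|_p^2+o_P(1). \tag{5}
$$

The theorem is proved in Section VI.

## III. Existence of interpolation nodes

Put $L=m^{1/(1+\alpha)}$, $\ell=\log^2m$ and $\kappa=\lim N/L$. At distance $L$ from the origin the samples have spacing of order one. With
$$
\tau(s)=\frac{\alpha\,s^{1+1/\alpha}}{(1+\alpha)\sqrt{ab}}
$$
we have $\tau=\tau(\kappa)$ and $\tau_*=2\tau(\kappa/2)$. The letters $c,C$ denote positive constants independent of $m$, and $m$ is always large.

**Definition III.1.** Let $\lambda_m$ satisfy $mp/4\le\lambda_m\le4mp$, with $\lambda_m/(mp)\to1$ uniformly outside $[-\sqrt L,\sqrt L]$. A configuration $(x_i)$ of at most $m$ real points is *typical*, with constant $C_0\ge1$, if
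$$
|x_i|\le m^{C_0},\qquad |x_i-x_j|\ge m^{-C_0}\quad(i\ne j),
$$
and the number $\#J$ of its points in any interval $J$ satisfies
$$
\Big|\#J-\int_J\lambda_m\Big|\le\frac{C_0}{\sqrt{\log m}}\Big(\int_J\lambda_m+\ell\Big).
$$

For large $C_0$, an i.i.d. sample of size $m'\le m$ with density $\lambda_m/m'$ is typical with probability at least $1-m^{-3}$. The first line follows from a union bound. The second follows from Bernstein's inequality for the $O(m^2)$ intervals whose endpoints are quantiles of order $j/m$. All estimates below are proved along arbitrary sequences of typical configurations, so their error terms are uniform.

Let $\sigma$ be the measure with density $c_\pm|y|^{-1-\alpha}$ on $\pm y>0$. For fixed $0<\delta\le1$, a typical configuration has the following properties.

(T1) Each interval of length $\ell$ in $[-\delta L,\delta L]$ contains at least $c\delta^{-1-\alpha}\ell$ points, with $c$ independent of $\delta$.

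(T2) If $\ell\le|J|\le2\ell$ and $J/L$ stays in a compact subset of $\mathbb R\setminus\{0\}$, then $\#J=L\sigma(J/L)+o(\ell)$.

(T3) Each interval of length $\ell$ outside $[-\delta L,\delta L]$ contains at most $C_\delta\ell$ points. For $t\ge1$, at most $C(Lt^{-\alpha}+\ell)$ points have $|x_i|>tL$.

Let $I_s=s^{-1/\alpha}[-a,b]$, and let $\omega_s$ be the arcsine law on $I_s$. Let $\gamma$ be the Green function of $\mathbb C\setminus[-a,b]$ with pole at infinity, extended by zero. For $s>0$ define
$$
\nu_s=\int_0^s\omega_u\,du,\qquad
U_s(z)=\int_0^s\gamma(u^{1/\alpha}z)\,du=\int\log|z-t|\,d\nu_s(t)-C_s ,
$$
where $C_s$ is a finite real constant. By (1), for $y>0$,
$$
\int_0^\infty\omega_u((y,\infty))\,du=y^{-\alpha}\,\mathbb EZ_+^\alpha=\sigma((y,\infty)),
$$
and likewise on the negative axis. Hence $\nu_s\le\sigma$, with equality outside $I_s$.

The measure $\nu_s$ has mass $s$ and a bounded density. The function $U_s$ is continuous and nonnegative, and it vanishes exactly on $I_s$. Since $\gamma(z)=((ab)^{-1/2}+O(|z|))|\operatorname{Im}z|$ near the origin,
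$$
U_s(z)=(\tau(s)+O(|z|))\,|\operatorname{Im}z|\qquad(z\to0). \tag{6}
$$

**Theorem III.2.** *Fix $s>0$. For a typical configuration there is a real polynomial $q=q_s$ of degree $(s+o(1))L$ whose zeros $y_j$ are simple, belong to the configuration, and include all its points outside $LI_s$. It has the following properties.*

*(i) If $z/L$ stays bounded, then $\log|q(z)|\le LU_s(z/L)+o(L)$. The same bound holds for $q(z)/(z-y_j)$, uniformly in $j$.*

*(ii) If $z/L$ stays in a compact subset of $\mathbb C\setminus\mathbb R$, then $\log|q(z)|=LU_s(z/L)+o(L)$.*

*(iii) $\log|q'(y_j)|\ge-o(L)$, uniformly in $j$.*

*Proof.* Cut $LI_s$ into intervals $J$ of length between $\ell$ and $2\ell$. Select $\min(\#J,\lfloor L\nu_s(J/L)\rfloor)$ points in each, and add all points outside $LI_s$. Put
$$
q(z)=e^{-LC_s}\prod_j\frac{z-y_j}{L},\qquad \nu^m=\frac1L\sum_j\delta_{y_j/L}.
$$
By (T1), (T2) and $\nu_s\le\sigma$, each $J$ contributes $L\nu_s(J/L)+o(\ell)$ nodes. Outside $I_s$ we use (T2) and $\nu_s=\sigma$. Thus $\nu^m\to\nu_s$ on bounded intervals. By (T3), for $K\ge2$,
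$$
\int_{|t|>K}\log(1+|t|)\,d\nu^m\le CK^{-\alpha}\log K+C\ell L^{-1}\log m .
$$
This gives the degree and (ii). It also shows that, for fixed $0<\varepsilon<1$, the functions
$$
W_\varepsilon(z)=\int\log\max(|z-t|,\varepsilon)\,d\nu^m(t)-C_s
$$
converge locally uniformly. Since $\nu_s$ has a bounded density, the limit lies between $U_s$ and $U_s+C\varepsilon$. Deleting one node changes $W_\varepsilon$ by $O(L^{-1}\log m)$ on bounded sets. Letting $\varepsilon\to0$ proves (i).

For large $|z|$, the mass of $\nu^m$ on $I_s$ makes $W_\varepsilon(z)$ positive. Hence $W_\varepsilon\ge-o(1)$ everywhere. The number of other nodes within distance $u$ of $y_j$ is at most $C(u+\ell)$, and it is zero for $u<m^{-C_0}$. Therefore
$$
\frac1L\log|q'(y_j)|\ge W_\varepsilon(y_j/L)-\frac CL\int_{m^{-C_0}}^{\varepsilon L}\frac{u+\ell}{u}\,du-o(1)\ge-C\varepsilon-o(1),
$$
which proves (iii). ∎

We shall repeatedly use the following case of the two-constants theorem [14]. Let $v$ be subharmonic near a closed half-disc of radius $r_0$ with diameter on $\mathbb R$. Suppose $v\le M$ on the diameter and $v\le M+M'$ on the arc, where $M'\ge0$. Then
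$$
v(z)\le M+2M'|\operatorname{Im}z|/r_0 \tag{7}
$$
on the concentric half-disc of radius $r_0/2$.

## IV. Recovery of the band from the sample moments

**Theorem IV.1.** *With probability at least $1-m^{-3}$, the following statements hold for every $K$, with $C$ depending on $f$ and $K$.*

*(a) If $f\in\mathcal B_{\tau_*}$, every probability measure $Q$ with moments $\mu$ satisfies*
$$
\Big|\int f\,dQ-\frac1m\sum_if(X_i)\Big|\le Cm^{-K}. \tag{8}
$$

*(b) If $f\in\mathcal B_\tau$, then (8) holds for every $Q$ with moments $\mu$ of the form $Q=\frac1m\sum_{i=1}^m\delta_{x_i'}$, with $x_i'\in\mathbb R$.*

We may assume $\kappa>0$. Let the sample $(x_i)$ be typical, and put
$$
\xi=mQ-\sum_i\delta_{x_i},\qquad D(z)=\int\frac{d\xi(t)}{z-t}.
$$
Then $\xi$ annihilates the polynomials of degree at most $N$, and $|D(z)|\le2m/|\operatorname{Im}z|$. We first reduce the theorem to a bound on $D$.

**Lemma IV.2.** *Let $j\in\{1,2\}$ and $s>0$. Suppose that*
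$$
\log|D(z)|\le-jLU_s(z/L)+o(L) \tag{9}
$$
*whenever $z/L$ stays in a compact subset of $\mathbb C\setminus\mathbb R$. Then $\int f\,d\xi=O(m^{-K})$ for all $f\in\mathcal B_{j\tau(s)}$ and all $K$.*

*Proof.* Let $f$ have spectrum in $[-T,T]$, and take $T<T'<T''<j\tau(s)$. By (6) there is $\delta>0$ with $jU_s(z)\ge T''|\operatorname{Im}z|$ for $|z|\le3\delta$. Consider
$$
v(z)=\log|D(z+i)|+T''\operatorname{Im}z
$$
on the upper half-disc of radius $2\delta L$ centred at the origin.

On the diameter, $v\le\log2m$. Fix $\varepsilon>0$. On the arc, (9) gives $v\le o(L)$ where $\operatorname{Im}z\ge\varepsilon L$, while $v\le\log2m+T''\varepsilon L$ elsewhere. Since $\varepsilon$ is arbitrary, $v\le o(L)$ on the whole arc. By (7),
$$
|D(z+i)|\le2m\,e^{-T'\operatorname{Im}z}\qquad(|z|\le\delta L,\ \operatorname{Im}z\ge0).
$$

For every $k$ we have $|f(z)|\le C_k(1+|z|)^{-k}e^{T|\operatorname{Im}z|}$. Cauchy's formula on the lines $\operatorname{Im}z=\pm y$, with $y=K_1\log m$, gives
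$$
\Big|\int f\,d\xi\Big|\le\frac1\pi\int|fD|(x+iy)\,dx\le Cm\,e^{-(T'-T)y}+C_k\,m\,e^{Ty}L^{1-k}.
$$
Choose first $K_1$ and then $k$ large. ∎

*Proof of Theorem IV.1(a).* Take $s<\kappa/2$ and $q=q_s$, so that $\deg q^2\le N$. Since $(q(z)^2-q(t)^2)/(z-t)$ is a polynomial in $t$ of degree below $N$,
$$
|q(z)^2D(z)|=\Big|\int\frac{q(t)^2}{z-t}\,d\xi(t)\Big|\le\frac{2\sum_iq(x_i)^2}{|\operatorname{Im}z|}\le\frac{e^{o(L)}}{|\operatorname{Im}z|}. \tag{10}
$$
The first inequality uses $m\int q^2dQ=\sum q(x_i)^2$. The second holds because each $x_i$ is a zero of $q$ or lies in $LI_s$, where $U_s(x_i/L)=0$. Theorem III.2(ii) now gives (9) with $j=2$. Let $s\uparrow\kappa/2$. ∎

This argument spends a double zero on each outlying sample. When $Q$ is itself an empirical measure, a simple zero suffices.

*Proof of Theorem IV.1(b).* Put
$$
R(z)=\prod_{i=1}^m\frac{z-x_i'}{z-x_i},\qquad \eta=L/\ell .
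$$
Then $R'/R=D$, and $R-1=O(z^{-N-1})$ at infinity. Equality of the second moments gives $|x_i'|\le m^{C_0+1}$.

We first show that, for fixed $K$,
$$
R(x+iy)\to1\quad\text{uniformly for }|x|\le KL,\ |y|\ge\eta. \tag{11}
$$
Use (10) with any $s<\kappa/2$. Since $|q(x+iy)|$ increases with $y>0$, we get $|D|\le e^{-cL}$ for $|x|\le(K+1)L$ and $y\ge L$.

In the strip $1<y<L$ we have $\log(|D|/2m)\le0$. Seen from $x+iy$ with $|x|\le KL$, the part of the upper edge over $[-(K+1)L,(K+1)L]$ has harmonic measure at least $c(y-1)/L$. Hence $|D(x+iy)|\le2me^{-c(y-1)}$ there. Thus $|D|\le e^{-c\eta}$ throughout the region in (11). At height $m^{C_0+3}$ each factor of $R$ is $1+O(m^{-2})$, so $R=1+o(1)$. Integrating $R'/R$ vertically proves (11).

Now take $s<\kappa$, $q=q_s$, and
$$
\Phi=q\,(R-1).
$$
The zeros of $q$ cancel all poles of $R$ outside $LI_s$. Since $\deg q\le N$, the function $\Phi$ is analytic outside $LI_s$ and vanishes at infinity.

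Given $\varepsilon>0$, choose $\delta$ so that $U_s\le\varepsilon$ within distance $3\delta$ of $I_s$. By (11) and Theorem III.2(i), $\log|\Phi(x\pm i\eta)|\le2\varepsilon L$ for real $x$ within $2\delta L$ of $LI_s$.

To close a contour around $LI_s$ we must cross the real axis. Let $x_0$ be either real point at distance $\delta L$ from $LI_s$, and consider the rectangle $|x-x_0|\le\delta L/2$, $|y|\le\eta$. After cancellation, every factor in the denominator of $\Phi$ has modulus at least one there. Bounding the numerator factor by factor gives $\log|\Phi|\le Cm\log m\le m^2$. Therefore the harmonic function
$$
2\varepsilon L+2m^2\,\frac{\cosh((x-x_0)/\eta)\cos(y/\eta)}{\cosh(\delta\ell/2)}
$$
dominates $\log|\Phi|$ on the boundary of the rectangle, and hence inside. On the segment $x=x_0$ it is at most $2\varepsilon L+1$.

The two vertical segments and the lines $y=\pm\eta$ enclose $LI_s$. The maximum principle in the exterior gives $\log|\Phi|\le2\varepsilon L+1$ for $|\operatorname{Im}z|\ge\eta$. Since $\varepsilon$ is arbitrary, Theorem III.2(ii) shows that $R-1$ satisfies the bound (9) with $j=1$. By Cauchy's estimate on unit discs, so does $D=R'/R$. Apply Lemma IV.2 and let $s\uparrow\kappa$. ∎

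## V. An asymptotic upper bound on the information outside the band

We now show that no procedure recovers a wider band.

**Theorem V.1.** *Let $\tau<\infty$, $j\in\{1,2\}$ and $\phi\in\mathcal O_{j\tau}$. For $\theta$ with $|\theta\phi|\le p/2$, let $\mathbb P_\theta$ be the law of $\mu$ under the density $p+\theta\phi$. For every $\varepsilon>0$, uniformly in $\theta$,*
$$
TV(\mathbb P_\theta,\mathbb P_0)\le C\,|\theta|\,m^{(1-j)/2+\varepsilon}. \tag{12}
$$

Here $TV$ is the total variation distance. For the full sample, a perturbation is already visible at $\theta\asymp m^{-1/2}$. The proof needs three lemmas. The first says that polynomials bounded on the sample behave near the origin like band-limited functions.

**Lemma V.2.** *Let $n/L\to s_0<\infty$ and $T>\tau(s_0)$. Every polynomial $g$ of degree at most $n$ with $|g|\le1$ on a typical configuration satisfies*
$$
\log|g(z)|\le T|\operatorname{Im}z|+C\log^3m \tag{13}
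$$
*for $|z|\le cL$.*

*Proof.* Choose $s>s_0$ and $T_1$ with $\tau(s)<T_1<T$. Put $k=\lceil4(T_1+2)\ell\rceil$ and $r_0=\delta L$. By (6) and (T1), we can fix $\delta$ so small that $U_s(z)\le T_1|\operatorname{Im}z|$ for $|z|\le3\delta$, and every interval of length $\ell$ in $[-3r_0,3r_0]$ contains at least $k$ points. Lagrange interpolation at the zeros of $q_s$, together with Theorem III.2(i) and (iii), gives
$$
\log|g(z)|\le T_1|\operatorname{Im}z|+o(L)\qquad(|z|\le3r_0). \tag{14}
$$

We improve the error term on the real axis. Fix $u\in[-r_0,r_0]$ and let $G(z)=g(z)e^{-(z-u)^2/r_0}$. Let $e^M$ be the maximum of $|G|$ on $[u-2r_0,u+2r_0]$, attained at $u_0$. We claim that $M\le C\log^3m$, and may assume $M\ge0$. Then (14) implies $|u_0-u|\le r_0$, and $\log|G|\le(T_1+2)r_0$ on the disc $|z-u_0|\le r_0$. By (7), $\log|G|\le M+k$ on the circle $|z-u_0|=2\ell$.

Interpolate $G$ at $k$ points of the configuration within $\ell/2$ of $u_0$. At these points $|G|\le1$. Hermite's remainder formula [15] on the circle gives
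$$
e^M\le k\,(\ell m^{C_0})^k+e^{M+k}3^{-k}.
$$
The last term is at most $e^M/2$, and the claim follows.

Since $g(u)=G(u)$, we have $\log|g|\le C\log^3m$ on $[-r_0,r_0]$. Now apply (7) to $\log|g|-T_1|\operatorname{Im}z|$ in both half-discs, using (14) on the arcs. ∎

Put $A=m^{\varepsilon_0}$, where $\varepsilon_0>0$ is small and fixed, and in particular $A\le\sqrt L$. For a constant $T'>0$ let $d=\lfloor T'A\rfloor$. Write $\|g\|$ for the supremum norm on $[-A,A]$, and $\mathcal C_dg$ for the Chebyshev expansion of $g$ on this interval, truncated at degree $d$. In bounds of the form $A^C$, the exponent depends only on $\alpha$.

**Lemma V.3.** *(i) If $T<T'$ and a polynomial $g$ satisfies (13) for $|z|\le2A$, then $\|g-\mathcal C_dg\|\le e^{-cA}$.*

*(ii) If $\phi\in\mathcal O_{jT'}$ and $g$ is a real polynomial of degree at most $jd$, then $|\int_{-A}^A\phi g|\le C_Km^{-K}\|g\|$ for every $K$.*

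*Proof.* (i) Fix a small $u>0$ with $T\sinh u<T'u$. Bernstein's estimate [15] on the ellipse with foci $\pm A$ and minor semi-axis $A\sinh u$ bounds the error by $C\exp(TA\sinh u+C\log^3m-ud)$.

(ii) Write $\phi=2\operatorname{Re}\phi_+$, where $\phi_+$ contains the positive frequencies. For some $T_1>jT'$ and every $k$,
$$
|\phi_+(z)|\le C_k(1+|z|)^{-k}e^{-T_1\operatorname{Im}z}\qquad(\operatorname{Im}z\ge0).
$$
For $|x|<A$ and $y\ge0$, the Bernstein–Walsh inequality [14] gives $|g(x+iy)|\le\|g\|\exp(jdy/\sqrt{A^2-x^2})$. This is at most $\|g\|e^{T_1y}$ if $|x|\le\delta A$ and $\delta$ is small. In $\int_{-A}^A\phi_+g$, replace $[-\delta A,\delta A]$ by the upper semicircle. On the whole new path, $|\phi_+g|\le C_k(\delta A)^{-k}\|g\|$. ∎

Let $\mathcal V_n$ be the space of linear functionals on the real polynomials of degree at most $n$, and let $\delta_x$ denote evaluation at $x$. Test functions $F$ on $\mathcal V_n$ are smooth, have bounded derivatives, and satisfy $|F|\le1$.

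**Lemma V.4.** *Let $Y_1,\dots,Y_n$ be independent, with Lipschitz densities $f_k$ satisfying $\int f_k'^2/f_k\le\mathcal J^2$. Suppose their supports are compact intervals at mutual distance at least $\Delta$. Let $\rho\in\mathcal V_n$ satisfy $\rho(1)=0$. Put*
$$
u_k=\rho\Big(x\mapsto\int_0^x\Lambda_k\Big),
$$
*where $\Lambda_k$ are the Lagrange polynomials of the nodes $Y_1,\dots,Y_n$, and suppose that $|u_k|\le\bar u$ for all $k$ and all positions of the nodes. Then there is a centred variable $\zeta=\zeta(Y)$ such that, for $\Sigma=\sum\delta_{Y_k}$ and every test function $F$,*
$$
\mathbb E\,\partial_\rho F(\Sigma)=\mathbb E[F(\Sigma)\zeta],\qquad (\mathbb E\zeta^2)^{1/2}\le n(\mathcal J+n/\Delta)\,\bar u .
$$

*Proof.* Interpolating $g'$ shows that $\sum_ku_kg'(Y_k)=\rho(g)$ whenever $\deg g\le n$. Hence $\partial_\rho F(\Sigma)=\sum_ku_k\,\partial F(\Sigma)/\partial Y_k$. Only the denominator of $\Lambda_k$ depends on $Y_k$, so
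$$
\frac{\partial u_k}{\partial Y_k}=-u_k\sum_{i\ne k}\frac1{Y_k-Y_i}.
$$
Integration by parts gives the identity with
$$
\zeta=\sum_ku_k\Big(\sum_{i\ne k}\frac1{Y_k-Y_i}-\frac{f_k'}{f_k}(Y_k)\Big).
$$
The bound follows from the triangle inequality, and $F=1$ gives $\mathbb E\zeta=0$. ∎

*Proof of Theorem V.1.* Choose $\tau<T<T'$ with $\phi\in\mathcal O_{jT'}$. Identify $\mu$ with $S=\sum\delta_{X_i}\in\mathcal V_N$. For a test function $F$,
$$
\frac d{d\theta}\mathbb E_\theta F(S)=m\int\phi(x)\,\mathbb E_\theta F(S^-+\delta_x)\,dx, \tag{15}
$$
where $S^-$ is formed from $m-1$ samples. Test functions determine the total variation distance, so it suffices to bound (15) uniformly in $F$ and $\theta$. The region $|x|>A$ contributes $O(m^{-2})$.

*Step 1: splitting the sample.* Let $\psi_{z,w}$ be the density
$$
\psi_{z,w}(t)=\frac1w\cos^2\frac{\pi(t-z)}{2w},\qquad|t-z|\le w .
$$
Let $t_1,\dots,t_d$ be the zeros of the Chebyshev polynomial of degree $d$ on $[-A,A]$. Put $\psi_k=\psi_{t_k,Ad^{-4}}$ and $\beta=A^{-\alpha-5}$. The supports of the $\psi_k$ lie in $[-A,A]$, at mutual distance at least $cA/d^2$. Since $\beta\sum\psi_k=O(A^{-\alpha-2})=o(p)$ on this interval, the identity
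$$
p+\theta\phi=\beta\sum_{k=1}^d\psi_k+(1-d\beta)\,\tilde p
$$
defines a density $\tilde p$. The Lipschitz constant of $\log\tilde p$ is $O(A^2)$.

Condition on the mixture component of each sample. Except with probability $O(m^{-3})$, each $\psi_k$ receives at least $3B$ samples, where $B=\lfloor m\beta/6\rfloor$, and $\tilde p$ receives $m'=(1-o(1))m$ samples. We work on this event. Write $S^-=S'+S''$, where $S'$ collects the samples from $\tilde p$. The two parts are independent, and $\lambda_m=m'\tilde p$ is admissible in Definition III.1.

*Step 2: removing the high degrees.* For $u\in\mathcal V_d$ define
$$
\Psi(u)=\mathbb E\,F\big(S'+(S''+u)\circ\mathcal C_d\big).
$$
We claim that, uniformly for $|x|\le A$,
$$
\mathbb E\,F(S^-+\delta_x)=\Psi(\delta_x)+O(m^{-3}). \tag{16}
$$
Condition on $S''$. The two arguments of $F$ differ by $\rho=(S''+\delta_x)\circ(\mathrm{Id}-\mathcal C_d)$. This functional satisfies $\rho(1)=0$ and $|\rho(g)|\le m\|g-\mathcal C_dg\|$.

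Let $w=m^{-C_0-2}$. Independently for each sample $X_i$ in $S'$, draw a label $z_i\in w\mathbb Z$ with probability $w\psi_{z_i,w}(X_i)$. These probabilities sum to one. Given the labels, the samples are independent, with densities proportional to $\tilde p\,\psi_{z_i,w}$ on the cells $[z_i-w,z_i+w]$. These densities have $\mathcal J=O(1/w)$.

Except for a set of labels of probability at most $m^{-3}$, some choice of one point per cell is typical. In that case every such choice is typical with constant $2C_0$, and the cells are at least $m^{-C_0}/2$ apart.

Select $N$ labels which maximize the absolute value of the Vandermonde determinant, and condition on all unselected samples. By maximality, the Lagrange polynomials of the selected labels are bounded by one at every label. If the selected nodes move within their cells, each factor in these values changes by a ratio $1+O(m^{-2})$ at the unselected labels. Thus $|\Lambda_k|\le2$ on the typical configuration formed by the moved nodes and the unselected labels.

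Lemma V.2 now gives (13) for $\Lambda_k$, and hence for its primitive on $|z|\le2A$. By Lemma V.3(i), we may take $\bar u=me^{-cA}$ in Lemma V.4. The derivative of the conditional expectation of $F$ in the direction $\rho$ is therefore at most $m^Ce^{-cA}$ along the whole segment joining the two arguments. This proves (16).

*Step 3: smoothness of $\Psi$.* From the samples in $S''$ form $3B$ disjoint blocks, each containing one sample from every $\psi_k$. The Lebesgue constant of the nodes $t_k$ is at most $d$ [15]. By Markov's inequality $\|\Lambda'\|\le d^2\|\Lambda\|/A$, a Lagrange polynomial $\Lambda$ of a block satisfies
$$
\|\Lambda\|\le d\max_k|\Lambda(t_k)|\le d\,(1+d^{-2}\|\Lambda\|),
$$
so $\|\Lambda\|\le2d$.

Apply Lemma V.4 to each block, with $n=d$ and $\rho_x=\delta_x-\delta_0$. We obtain independent centred variables with $L^2$ norms at most $A^C$. Averaging them in three groups of $B$ gives independent variables $\bar\zeta_1,\bar\zeta_2,\bar\zeta_3$ with $L^2$ norms at most
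$$
\vartheta=A^Cm^{-1/2}\le1 .
$$
Integrating by parts once in each of $k$ groups expresses $\partial_{\rho_x}^k\Psi(u)$ as the expectation of $F$ times $\bar\zeta_1\cdots\bar\zeta_k$. Hence $|\partial_{\rho_x}^k\Psi(u)|\le\vartheta^k$ for all $u$ and all $k\le3$. By Taylor's formula,
$$
\Psi(\delta_x)=\sum_{k=0}^j\frac1{k!}\,\partial_{\rho_x}^k\Psi(\delta_0)+O(\vartheta^{j+1}).
$$
The coordinates of $\rho_x\in\mathcal V_d$ are polynomials in $x$ of degree at most $d$. The sum is therefore a polynomial of degree at most $jd$, bounded by $3$ on $[-A,A]$. By Lemma V.3(ii), its integral against $\phi$ is $O(m^{-3})$.

Thus (15) is at most $Cm(\vartheta^{j+1}+m^{-3})\le Cm^{(1-j)/2+C\varepsilon_0}$ in absolute value. Choose $\varepsilon_0$ small and integrate in $\theta$. ∎

## VI. Statistical properties of the sample moments

We now combine the two preceding sections.

*Proof of Theorem II.2.* By the definition of the spectrum, $\mathcal H_\tau$ is the orthogonal complement in $L^2(p)$ of $\{\phi/p:\phi\in\mathcal O_\tau\}$. These functions are therefore dense in $\mathcal H_\tau^\perp$.

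If $\tau>0$, then $\mathcal B_\tau$ is dense in $\mathcal H_\tau$. For $\tau=\infty$ this is clear. Otherwise approximate $h\in\mathcal H_\tau$ by $h(\lambda x)\chi(\varepsilon x)$, where $\chi\in\mathcal B_1$ and $\chi(0)=1$, letting first $\varepsilon\downarrow0$ and then $\lambda\uparrow1$. Dilations are continuous in $L^2(p)$ because $p\asymp(1+|x|)^{-1-\alpha}$.

The left side of (3) is linear in $h$ and has norm at most $2\|h\|_p$. It thus suffices to treat three cases.

- If $h\in\mathcal H_0$, then $\mathbb G_mh$ is a function of $\mu$.
- If $h\in\mathcal B_\tau$, let $X'(\mu)$ be the lexicographically smallest real $m$-tuple with moments $\mu$. This selection is semialgebraic, hence measurable. By Theorem IV.1(b) and the boundedness of $h$, replacing $X$ by $X'$ changes $\mathbb G_mh$ by $o(1)$ in $L^2$.
- If $h=\phi/p$ with $\phi\in\mathcal O_\tau$, divide (12) by $|\theta|$ and let $\theta\to0$. This gives $\mathbb E\,|\mathbb E[\mathbb G_mh\mid\mu]|\le Cm^{-1/2+\varepsilon}$. Since $\mathbb G_mh$ is bounded in $L^4$, the conditional expectation tends to zero in $L^2$.

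This proves (3). The score of a statistic is the conditional expectation of the score of the sample [16], so (4) follows.

For (5) we may take $t=1$. Write $h=h_1+h_2$ with $h_1=\Pi_\tau h$. Both terms have mean zero. Let $\mathcal L_m$ be the likelihood ratio of the full sample at $\theta=m^{-1/2}$, and let $\mathcal L_m'$ be the same ratio in a regular model with score $h_2$. By [17, Theorem 7.2],
$$
\mathcal L_m=\exp(\mathbb G_mh-\|h\|_p^2/2)+o_P(1),
$$
and similarly for $\mathcal L_m'$. Both sequences are uniformly integrable, since their means are at most one and their limit laws have mean one. By (3),
$$
\mathcal L_m=W_m\mathcal L_m'+o_P(1),\qquad W_m=\exp\big(\mathbb E[\mathbb G_mh\mid\mu]-\|h_1\|_p^2/2\big).
$$

For $\phi\in\mathcal O_\tau$, the $L^1$ distance between $\mathcal L_m'$ and the likelihood ratio of $p+\phi/\sqrt m$ converges to that of two Gaussian shifts. This distance is at most $\|h_2-\phi/p\|_p$, which can be made arbitrarily small. Theorem V.1 therefore gives $\mathbb E[\mathcal L_m'\mid\mu]\to1$ in $L^1$.

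For fixed $M$, the variables $\mathbf 1_{\{W_m\le M\}}(\mathcal L_m-W_m\mathcal L_m')$ tend to zero in $L^1$. Since $W_m$ is tight and is a function of $\mu$, conditioning yields $\mathbb E[\mathcal L_m\mid\mu]=W_m+o_P(1)$. The left side is the likelihood ratio of $\mu$, and (5) follows. ∎

Next we prove that the narrower band in Theorem IV.1(a) is also exact.

**Theorem VI.1.** *Let $N=2n$ and $\tau<\infty$. Let $\phi\in\mathcal O_{\tau_*}$ satisfy $p+\phi\ge0$. With probability tending to one, there is a density with moments $\mu$ at $L^1$ distance $o(1)$ from $p+\phi$.*

*Proof.* Choose $\tau_*/2<T<T'$ with $\phi\in\mathcal O_{2T'}$, and define $A$ and $d$ as in Section V. Let $P_m$ be the empirical measure. Consider any real polynomial $g$ of degree at most $n$ with $\int g^2dP_m=1$, and put $\tilde g=\mathcal C_dg$. Since $|g(X_i)|\le\sqrt m$, Lemmas V.2 and V.3(i) give $\|g-\tilde g\|\le e^{-cA}$ for a typical sample.

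By Nikolskii's inequality, polynomials $f$ of degree at most $d$ satisfy $\|f\|^2\le A^C\int_{-A}^Af^2p$. Take a basis of them which is orthonormal for $p$ on $[-A,A]$. Its empirical Gram matrix on this interval differs from the identity by at most $A^C/m$ in expected squared Frobenius norm. Hence $\int_{-A}^A\tilde g^2p\le1+o_P(1)$, uniformly in $g$. Lemma V.3(ii), applied to $\tilde g^2$, then gives
$$
\int_{-A}^Ag^2(p+\phi)\le1+o_P(1).
$$

Consequently, for some $\varepsilon_m\to0$ and with probability tending to one, the signed measure
$$
P_m-(1-\varepsilon_m)(p+\phi)\mathbf 1_{[-A,A]}\,dx
$$
has a positive definite Hankel matrix of size $n+1$. Its moments up to order $2n$ are then those of a positive measure [18, Ch. 9]. Positive definiteness is preserved when the moments are deconvolved by a sufficiently narrow Gaussian, so this measure can be taken absolutely continuous. Its mass is $o(1)$. Adding back the subtracted term gives the required density. ∎

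## VII. Applications in signal processing tasks

### A. Location and scale in impulsive noise

**Corollary VII.1.** *Let the samples be Cauchy with unknown location and scale, and let $N^2/m\to\lambda\in[0,\infty]$. The Fisher information matrix of $\mu$, divided by $m$, converges to $1-e^{-\lambda}$ times that of one observation.*

*Proof.* By affine equivariance we may take $p(x)=1/(\pi(1+x^2))$. Then $a=b=1$ and $\tau=\lambda/2$. The case $\lambda=\infty$ is immediate. The two scores are $\operatorname{Im}k$ and $-\operatorname{Re}k$, where
$$
k(x)=\frac{1+ix}{1-ix}=-1+2\int_0^\tau e^{-t}e^{itx}\,dt+e^{-\tau}e^{i\tau x}+e^{-\tau}e^{i\tau x}k(x).
$$
The first three terms have spectrum in $[0,\tau]$. Call the last term $k_\tau$. Since $kp=\pi^{-1}(1-ix)^{-2}$, closing the contour in the upper half-plane gives $\int k_\tau e^{itx}p=0$ for $|t|\le\tau$, and also $\int k_\tau^2p=0$.

Thus $k_\tau=k-\Pi_\tau k$. As $|k_\tau|=e^{-\tau}$, its real and imaginary parts are orthogonal, each with squared norm $e^{-2\tau}/2$. The information matrix of one observation is half the identity, and (3) completes the proof. ∎

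In Fisher's example, then, $2\sqrt m$ sample moments asymptotically retain more than 98% of the information, although none of them has an expectation.

For Student noise with three degrees of freedom, $\mathcal H_0$ is spanned by $1$ and $x$. Any $o(m^{1/4})$ moments therefore have the efficiency of the sample mean for location, which is $1/2$. If $N/m^{1/4}\to\infty$, the efficiency is one.

By (5) and the convolution theorem [17, Ch. 8], these values bound the precision of every regular estimator based on $\mu$. Conversely, by Theorem IV.1(b), an estimating equation with a score in $\mathcal B_\tau$ can be evaluated on $X'(\mu)$ in place of the data. Such scores approximate $\Pi_\tau h$ arbitrarily well when $\tau>0$.

### B. Estimation of the noise density

Let $\tau<\infty$ and $f\in L^2(p)\setminus\mathcal H_\tau$. Then $\int f\phi\ne0$ for some $\phi\in\mathcal O_\tau$. By Theorem V.1, the densities $p$ and $p+m^{-\delta}\phi$ are asymptotically indistinguishable from $\mu$, for every $\delta>0$. Hence no estimator of $\int fp$ attains a polynomial rate uniformly near $p$. The case $j=2$ gives two fixed densities, with the same tail constants, for which no estimator based on $\mu$ is consistent at both.

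Now let $\hat p$ be the estimator of [1], that is, the minimizer of the Hellinger distance $\mathbb H(r,\cdot)$ to a prior $r$ among the densities with moments $\mu$, whenever it exists. By Theorem IV.1(a), $\int f\hat p$ agrees with the sample average of $f$ up to $O(m^{-K})$ for every $f\in\mathcal B_{\tau_*}$, whatever the prior. If $\tau=\infty$, these functions are dense in $L^2(p)$, so $\hat p$ loses no first-order information.

If $\tau<\infty$, then $\hat p$ cannot be $L^1$ consistent unless $\sqrt{r/p}\in\mathcal H_{\tau_*}$. Indeed, otherwise $\int\sqrt{r/p}\,\phi>0$ for some $\phi\in\mathcal O_{\tau_*}$, so that $\mathbb H(r,p+\theta\phi)<\mathbb H(r,p)$ for a small $\theta>0$. Theorem VI.1 gives $\mathbb H(r,\hat p)\le\mathbb H(r,p+\theta\phi)+o_P(1)$, which keeps $\hat p$ away from $p$.

## VIII. Conclusion

For densities with power-law tails, the first $N$ sample moments carry the Fisher information of the frequency band (2). They become fully efficient in all regular models exactly when $N/m^{1/(1+\alpha)}\to\infty$, whether or not any population moment exists. The constraints of the truncated Hamburger problem determine a band narrower by the factor $2^{1/\alpha}$. The remainder is recovered by using the fact that the moments come from $m$ atoms of equal weight.

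These results assume that the moments are known exactly, and we have not given an efficient algorithm for computing $X'(\mu)$. Finite precision, tails of lognormal type, and multivariate data are not covered by our theorems.

## References

[1] G. Wu and A. Lindquist, "A non-classical parameterization for density estimation using sample moments," arXiv:2201.04786, 2022.

[2] A. R. Barron and C.-H. Sheu, "Approximation of density functions by sequences of exponential families," *Ann. Statist.*, vol. 19, pp. 1347–1369, 1991.

[3] R. A. Fisher, "On the mathematical foundations of theoretical statistics," *Phil. Trans. Roy. Soc. A*, vol. 222, pp. 309–368, 1922.

[4] S. M. Fintushal, "Representation of Fisher information in terms of distribution moments," *Problems Inform. Transmission*, vol. 11, pp. 253–255, 1975.

[5] J. Carron, "On the incompleteness of the moment and correlation function hierarchy as probes of the lognormal field," *Astrophys. J.*, vol. 738, art. 86, 2011.

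[6] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures," *J. Roy. Statist. Soc. B*, vol. 43, pp. 20–27, 1981.

[7] S. Zabolotnii, "Moment-free Kunchenko stochastic polynomials via empirical characteristic function," arXiv:2606.16289, 2026.

[8] R. Labouriau, "Weak moment methods for statistical inference: with an application to robust estimation," arXiv:2604.23619, 2026.

[9] E. A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sb. Math.*, vol. 187, pp. 1213–1228, 1996.

[10] A. B. J. Kuijlaars, "Which eigenvalues are found by the Lanczos method?" *SIAM J. Matrix Anal. Appl.*, vol. 22, pp. 306–321, 2000.

[11] A. B. J. Kuijlaars and W. Van Assche, "The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients," *J. Approx. Theory*, vol. 99, pp. 167–197, 1999.

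[12] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, pp. 2442–2485, 2016.

[13] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[15] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[16] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Ann. Statist.*, vol. 16, pp. 483–520, 1988.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[18] K. Schmüdgen, *The Moment Problem*. Springer, 2017.
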